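# AC-Share: Minimax Time-Sharing for Geometric-Mean Runtime from a Handful of Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithm configuration (AC) when training instances are scarce. The configurator returns a randomized division of processor time among $n$ configurations and is judged by geometric-mean runtime. Runtimes need not be bounded.

For arbitrary benchmarks, where each instance is scheduled using the full runtimes of the earlier ones or of all the others, we determine the minimax regret exactly. The formula holds for every $n$, every benchmark size and every class of per-instance selectors. It is an expected maximum of sums of Gumbel variables, and our configurator AC-Share attains it on every benchmark.

For $m$ i.i.d. training instances, the optimal slowdown relative to the best configuration is of order $n^{1/(m+1)}$ for each fixed $m$. We also determine its logarithm up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $m$.

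## 1 Introduction

Algorithm configuration (AC) uses example instances to choose the parameters of a target algorithm, such as a SAT or mixed-integer programming solver. Beginning with Kleinberg, Leyton-Brown, and Lucier (2017), several configurators have been proved to return nearly optimal configurations. They treat instances as plentiful and processor time as scarce.

Applications often lack instances as well. AC-Band (Brandt et al. 2023) races configurations against each other and uses a fresh instance for every race. Its authors close by observing that users typically own only a handful of instances, and they ask for guarantees in that situation. Standard generalization bounds do not help here. With $n$ candidates and far fewer than $\log n$ instances, a poor configuration can be the fastest on all training instances by chance.

We show that much can still be learned if the race is kept at deployment, with the candidates running at learned speeds. Without training data, equal speeds lose at most a factor $n$. We determine how each training instance reduces this factor. Throughout, the objective is geometric-mean runtime, and runs share one processor without switching costs.

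1. **The exact value.** On arbitrary benchmarks with fully observed training runtimes, we give the minimax regret and a minimax configurator for every comparison class (Theorem 5.1). Independent exponential runtimes, for which all schedules are equally good, are exactly the worst case.
2. **The learning curve.** For a fixed number $m$ of i.i.d. training instances, the optimal slowdown is of order $n^{1/(m+1)}$ (Theorem 5.2). One instance turns $n$ into $\sqrt n$, and a second turns it into $n^{1/3}$. Finishing orders suffice for this rate. At the other end of the curve, slowdown $1+\epsilon$ takes asymptotically $(\pi^2/3)\epsilon^{-2}\log n$ instances, for large $n$ and small $\epsilon$.
3. **Training time.** For fixed $m\ge1$ and a suitable captime, the same rate is reached in $O(n\log n)$ times the mean runtime of the reference configuration. This is optimal up to the logarithm (Theorem 5.3).

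An idealized knockout tournament with winner-only feedback extends the upper bound to infinite configuration spaces (Theorem 5.4).

## 2 Related Work

**Guarantees for AC.** Structured Procrastination (Kleinberg et al. 2017) and ImpatientCapsAndRuns (Weisz et al. 2020) optimize capped mean runtime. Graham, Leyton-Brown, and Roughgarden (2023) optimize a bounded utility, and AC-Band optimizes a statistic of parallel runs. All draw new instances as needed. Liu et al. (2020) and Balcan et al. (2021) bound the estimation error from a finite training set when costs are bounded. For an unstructured pool, such bounds are vacuous when $m$ is below a constant times $\log n$.

**Time-sharing.** Running programs at fixed relative speeds goes back to Levin (1973), and hedging over geometric scales appears in Luby, Sinclair, and Zuckerman (1993). Wiering and Schmidhuber (1996) adapt the speeds from experience. Streeter and Golovin (2008) learn schedules online under a time limit. Gagliolo and Schmidhuber (2008) treat algorithm selection as a bandit problem with an unknown loss bound. In probing models (Bhaskara et al. 2023; Guan 2026), additional parallel runs are free, whereas our schedules pay for all processor time. To our knowledge, neither the exact value nor the learning curve below was known.

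**Minimax prediction and perturbations.** Exact minimax values are classical for binary prediction (Cover 1965; Cesa-Bianchi et al. 1997) and coding (Shtarkov 1987). We borrow the idea of simulating the future at random from Abernethy, Warmuth, and Yellin (2008) and Rakhlin, Shamir, and Sridharan (2012). Our Gumbel functional was introduced by Hazan and Jaakkola (2012) to bound partition functions. Hazan, Maji, and Jaakkola (2013) use its conditional versions for sampling. Our contribution is to identify it as the exact value of a scheduling game. Theorem 5.4 uses a known invariance of Poisson–Dirichlet weights (Ruelle 1987; Pitman and Yor 1997).

## 3 Problem Formulation

Let $\Theta$ be a set of $n\ge2$ configurations. We identify an instance, including any random seed, with its runtime vector $T\in(0,\infty)^\Theta$. There are $m\ge0$ training instances, and we write $M=m+1$. Logarithms are natural unless a base is shown.

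**Schedules.** We make the following assumption throughout.

> **(A1)** Runs can be paused and resumed at no cost, and a run reveals nothing until it finishes.

Any way of processing a new instance is then described by a possibly random *schedule*. This is a family of nondecreasing functions $a_\theta\ge0$ with $\sum_\theta a_\theta(s)=s$, where $a_\theta(s)$ is the work given to $\theta$ by time $s$. Idling or discarding work cannot help. The instance is solved at time
$$\tau=\min\{s: a_\theta(s)\ge T(\theta)\text{ for some }\theta\}.$$
Our lower bounds cover all schedules. Our algorithms use constant *shares* $w$, meaning $a_\theta(s)=w(\theta)s$, so that $\tau=\min_\theta T(\theta)/w(\theta)$.

**Arbitrary Benchmarks.** A benchmark is any list $T_1,\dots,T_M$. A *leave-one-out* configurator chooses a random schedule for each $t$ from the vectors $T_s$ with $s\ne t$. It is *sequential* if it uses only those with $s<t$. Let $\tau_t$ be its time on instance $t$.

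A comparison class is a nonempty set $F\subseteq\Theta^M$, known in advance. The regret is
$$\sum_{t=1}^M\mathbb E\log\tau_t-\min_{f\in F}\sum_{t=1}^M\log T_t(f_t).$$
The class $F_0$ of constant sequences represents the best single configuration. If the instances have known features, $F$ can be the set of assignments made by any family of per-instance selectors.

**Random Instances.** For the learning curve we add a second assumption.

> **(A2)** The training instances and the test instance $T$ are i.i.d. from an unknown distribution $\mathcal P$, with $\mathbb E|\log T(\theta)|<\infty$ for every $\theta$.

The moment condition only ensures that expectations exist. No bound depends on it. The *slowdown* of a configurator is
$$\exp\Big(\mathbb E\log\tau-\min_\theta\mathbb E\log T(\theta)\Big),$$
where the expectation covers training, internal randomness and testing. Let $S(n,m)$ be the infimum over configurators of the worst slowdown over $\mathcal P$. Training vectors are fully observed unless a captime is specified.

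**Choice of Objective.** The geometric mean is the standard way to aggregate runtime ratios (Fleming and Wallace 1986). The following example shows why we use it, and why we return schedules.

With probability $\delta$, let a uniformly chosen hidden configuration take time $R$ and all others take $R'\ge nR$. Otherwise all runtimes are $1$. With probability at least $1-m\delta$, training reveals nothing.

Returning a single configuration then has unbounded slowdown as $R'\to\infty$. Moreover, an uninformed schedule needs expected time at least $R(n+1)/2$ on a rare instance. Letting $R\to\infty$ and then $\delta\to0$ shows that no finite $m$ brings the worst-case ratio of uncapped *arithmetic* means below $(n+1)/2$.

## 4 AC-Share Algorithm

We describe the main algorithm first, followed by three variants.

**AC-Share.** The algorithm fills in the future instances with independent exponential runtimes. For $F_0$, it gives each configuration a share inversely proportional to the product of its runtimes on all other instances, real or simulated. This takes $O(nM)$ arithmetic operations.

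> **Algorithm 1: AC-Share**
>
> **Input:** class $F$, index $t$, vectors $T_1,\dots,T_{t-1}$.
>
> 1. Draw independent $E_s(\theta)\sim\mathrm{Exp}(1)$ for $t<s\le M$ and $\theta\in\Theta$.
> 2. With $\min\emptyset=\infty$, set
> $$C(\theta)=\min_{f\in F:\,f_t=\theta}\ \prod_{s<t}T_s(f_s)\prod_{s>t}E_s(f_s).$$
>
> **Output:** shares $w(\theta)\propto1/C(\theta)$.

Under (A2) we use the usual online-to-batch conversion: take $F=F_0$ and draw $t$ uniformly from $\{1,\dots,M\}$.

**Finishing Orders.** For fixed $m$, the benchmark guarantee of Algorithm 1 contains a logarithmic factor that is avoidable under (A2). The second algorithm removes it. For positive weights $p$ on $\Theta$ of total mass at most one, define
$$\operatorname{lev}(\theta;p,T)=\big\lfloor-\log_2p\{\theta':T(\theta')\le T(\theta)\}\big\rfloor.$$
A high level means that little weight finishes as early as $\theta$.

> **Algorithm 2: Ordinal AC-Share**
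>
> **Input:** finishing orders, with ties, of $T_1,\dots,T_m$.
>
> **Initialization:** $L=(\log_2n)/M$, $\varepsilon=1/(6M^2)$, $b=\log_2(4/\varepsilon)$, $p_0\equiv1/n$, and $q(\ell)=2^{-b-\varepsilon|\ell-L|}$ for integers $\ell\ge0$.
>
> 1. For $t=1,\dots,m$, set $p_t(\theta)=p_{t-1}(\theta)\,2^\ell q(\ell)$, where $\ell=\operatorname{lev}(\theta;p_{t-1},T_t)$.
> 2. For $0\le j\le m$ and $\ell\ge0$, form a group $H_{j,\ell}$. If $2^\ell<n$, it consists of $2^\ell$ independent draws from the normalization of $p_j$. Otherwise it is $\Theta$.
> 3. Add $2^{-\ell}q(\ell)/M$ to the share of each member of $H_{j,\ell}$.
>
> **Output:** these shares, with unused capacity divided equally.

**Capped Training.** Given a captime $\kappa$, stop each training run at time $\kappa$. Replace every timeout by $n(M+1)\min_\theta T(\theta)$. If all runs on an instance time out, use any constant vector, since both algorithms are invariant under rescaling an instance. Run either algorithm to obtain $w$, and return
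$$w'(\theta)=\frac{Mw(\theta)+1/n}{M+1}.$$

**Infinite Spaces.** Let $\mu$ be a sampling distribution on an arbitrary configuration space, and fix $\lambda\in(0,1)$. Define probability measures
$$\mu_t(d\theta)\propto\prod_{s\le t}T_s(\theta)^{-\lambda}\,\mu(d\theta).$$
On instance $t$, the *Poisson race* runs independent draws $\theta_1,\theta_2,\dots$ from $\mu_{t-1}$. Run $j$ has share proportional to $\xi_j^{-1/\lambda}$, where $\xi_1<\xi_2<\cdots$ are the points of an independent unit-rate Poisson process.

## 5 Theoretical Guarantees

Proofs are in Appendices B–D. Let $\gamma$ be Euler's constant. For independent $E_t(\theta)\sim\mathrm{Exp}(1)$, the variables $G_t(\theta)=-\log E_t(\theta)-\gamma$ are centered Gumbel variables. Define
$$\mathcal G(F)=\mathbb E\max_{f\in F}\sum_{t=1}^MG_t(f_t),$$
$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda G}=\log\Gamma(1-\lambda)-\gamma\lambda,\qquad
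\psi(x)=\inf_{0<\lambda<1}\frac{x+\Lambda(\lambda)}{\lambda}.$$
By Lemma B.2, $\psi(x)\sim\pi\sqrt{x/3}$ as $x\to0$ and $\psi(x)\sim x$ as $x\to\infty$.

**Theorem 5.1 (Exact value).** *Assume (A1), and let $F\subseteq\Theta^M$ be nonempty.*

*(a) Algorithm 1, which is sequential, has regret exactly $\mathcal G(F)$ on every benchmark.*

*(b) Every leave-one-out configurator has regret at least $\mathcal G(F)$ on some benchmark.*

*(c) The value satisfies*
$$\log|F|\le\mathcal G(F)\le\inf_{0<\lambda<1}\frac{\log|F|+m\Lambda(\lambda)}{\lambda}\le M\psi\Big(\frac{\log|F|}{M}\Big).$$

*(d) For fixed $m$ and $n\to\infty$, we have $\mathcal G(F_0)=\log n+m\log\log n+O_m(1)$.*

Thus neither seeing later instances nor varying the shares during a run improves the worst case. By (c), a sequence of selector classes admits vanishing regret per instance if and only if $\log|F|=o(M)$.

**Theorem 5.2 (Learning curve).** *Assume (A1) and (A2), and let $x=(\log n)/(m+1)$.*

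*(a) For all $n\ge2$ and $m\ge0$,*
$$\tfrac18\,n^{1/(m+1)}\le S(n,m)\le n^{1/(m+1)}\min\big\{5(1+x),\ 10^4(m+1)^5\big\}.$$
*Algorithms 1 and 2 achieve the first and second upper bounds, respectively.*

*(b) Algorithm 1 has slowdown at most $e^{\mathcal G(F_0)/M}\le e^{\psi(x)}$. As $n\to\infty$, uniformly in $m\ge0$,*
$$\log S(n,m)=(1+o(1))\,\psi(x).$$

For a fixed target slowdown $s>1$, the required number of instances is therefore $(1+o(1))\log n/\psi^{-1}(\log s)$.

The two settings have different answers. For fixed $m\ge1$, the minimax geometric-mean ratio on arbitrary benchmarks exceeds $S(n,m)$ by a factor of order $(\log n)^{m/(m+1)}$. The sharp rate in (a) thus needs a separate argument that uses independence.

**Theorem 5.3 (Training time).** *Assume (A1) and (A2).*

*(a) Let $s$ be a slowdown bound from Theorem 5.2 for Algorithm 1 or 2. The capped version uses solver time at most $nm\kappa$ in training. For every $\theta$,*
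$$\mathbb E\log\frac{\tau}{T(\theta)}\le\log s+\frac1M+\mathbb P\big(T(\theta)>\kappa\big)\log\big(n(M+1)\big).$$
*Moreover, $\tau\le n(M+1)\min_\theta T(\theta)$ always.*

*(b) Suppose a configurator learns only from runs of total length at most $\beta n$, where $0<\beta<1$. Whatever its number of instances, it has slowdown at least $n^{1-\beta}/e$ on some distribution whose best configuration always takes time $1$.*

If $\mathbb ET(\theta)<\infty$, take $\kappa=M\log(n(M+1))\,\mathbb ET(\theta)$. By Markov's inequality, capping then costs at most a factor $e^{2/M}$ relative to $\theta$. For fixed $m$, training takes time $O(n\log n)\,\mathbb ET(\theta)$. This choice requires knowing the scale of $\mathbb ET(\theta)$, although (a) holds for every $\kappa$.

**Theorem 5.4 (Infinite spaces).** *Assume (A1), and let $T_1,\dots,T_M$ be measurable, finite and bounded away from zero. Suppose a $\mu$-proportion of at least $\alpha\in(0,1)$ of the configurations has geometric-mean runtime at most $g$ on these instances. Then the Poisson race satisfies*
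$$\frac1M\sum_{t=1}^M\mathbb E\log\tau_t\le\log g+\frac{\log(1/\alpha)/M+\Lambda(\lambda)}{\lambda}.$$
*For the best $\lambda$, the last term is $\psi(\log(1/\alpha)/M)$. The winner of race $t$ has distribution $\mu_t$.*

By the last statement, the entrants of each race can be generated as winners of independent races on the preceding instance. This is an elimination tournament in the spirit of AC-Band, with one instance per round and only the winners observed. It has infinite width, and we claim no training-time bound for it. A finite alternative is to apply Theorem 5.3 to $\lceil\alpha^{-1}\log(1/\delta)\rceil$ sampled configurations, which hit any given set of measure $\alpha$ with probability at least $1-\delta$.

## 6 Numerical Illustration

We ran no experiments. The table evaluates the bound
$$S(n,m)\le\exp\frac{\log n+m\Lambda(\lambda)}{\lambda(m+1)}$$
from Theorems 5.1(c) and 5.2(b). We use $n=2000$, the size of the mixed-integer programming pools studied by Brandt et al. (2023). Without training, equal shares guarantee slowdown $2000$.

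| Training instances $m$ | 4 | 9 | 19 | 99 | 999 |
|---|---|---|---|---|---|
| $\lambda$ | 3/4 | 2/3 | 1/2 | 1/4 | 1/10 |
| Slowdown at most | 19 | 7.1 | 3.7 | 1.72 | 1.18 |

## 7 Conclusion

For time-shared configurations under geometric-mean runtime, we solved the benchmark problem exactly. We also found the i.i.d. learning curve, up to constant factors for fixed $m$ and to first order in its logarithm for all $m$ as $n\to\infty$.

Several questions remain. When $m$ grows but is $o(\log n)$, the bounds in Theorem 5.2(a) differ by an unbounded factor. Our training-time guarantee needs a supplied captime, and we have not optimized its dependence on $m$. Finally, real solvers incur memory and switching costs that (A1) ignores.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ m,\ M$ | Number of configurations, number of training instances, $m+1$ |
| $T_t(\theta),\ \tau_t$ | Runtime of $\theta$ and of the schedule on instance $t$ |
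| $F,\ F_0$ | Comparison class, class of constant sequences |
| $G_t(\theta),\ \mathcal G(F)$ | Centered Gumbel variable, minimax regret |
| $\Lambda,\ \psi$ | Gumbel cumulant generating function, its Chernoff bound |
| $S(n,m)$ | Minimax slowdown under (A2) |
| $z_+$ | $\max\{z,0\}$ |

## B Guarantees for Arbitrary Benchmarks

### B.1 Auxiliary Results

**Lemma B.1.** *(i) If the $T(\theta)$ are independent $\mathrm{Exp}(1)$ variables, then $\tau\sim\mathrm{Exp}(1)$ for every fixed schedule.*

*(ii) For independent centered Gumbel variables $G(\theta)$ and $y\in[-\infty,\infty)^\Theta$ with some finite entry,*
$$\mathbb E\max_\theta\big(y(\theta)+G(\theta)\big)=\log\sum_\theta e^{y(\theta)}.$$

*Proof.* For (i), $\mathbb P(\tau>s)=\prod_\theta e^{-a_\theta(s)}=e^{-s}$. For (ii), $\min_\theta e^{-y(\theta)}E(\theta)$ is exponential with rate $\sum_\theta e^{y(\theta)}$. Take logarithms and use $\mathbb E\log E=-\gamma$. ∎

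**Lemma B.2.** *The function $\psi$ is increasing and concave, with $\psi(0)=0$. For $x>0$,*
$$\max\{x,\pi\sqrt{x/3}\}\le\psi(x)\le x+\pi\sqrt{x/3},\qquad e^{\psi(x)}\le5(1+x)e^x.$$
*In particular, $\psi(\rho x)\le2\sqrt\rho\,\psi(x)$ for $0\le\rho\le1$.*

*Proof.* The function $\psi$ is an infimum of affine functions with slopes above one. The series $\Lambda(\lambda)=\sum_{k\ge2}\zeta(k)\lambda^k/k$ gives
$$\frac{\pi^2\lambda^2}{12}\le\Lambda(\lambda)\le\frac{\pi^2\lambda^2}{12(1-\lambda)}.$$
Optimizing over $\lambda$ proves $\psi(0)=0$ and the two-sided bound, which implies the last claim.

Since $\Gamma(2-\lambda)\le1$, we also have $\Lambda(\lambda)\le-\log(1-\lambda)-\gamma\lambda$. Taking $\lambda=x/(1+x)$ gives $\psi(x)\le x+\log(1+x)+2-\gamma$, and $e^{2-\gamma}<5$. ∎

### B.2 Proof of Theorem 5.1

**Step 1: Regret of AC-Share.** Fix a benchmark and define
$$\Phi_t=\mathbb E\max_{f\in F}\Big[-\sum_{s\le t}\log T_s(f_s)+\sum_{s>t}G_s(f_s)\Big],$$
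$$y_t(\theta)=\max_{f\in F:\,f_t=\theta}\Big[-\sum_{s<t}\log T_s(f_s)+\sum_{s>t}G_s(f_s)\Big].$$
The shares on instance $t$ are proportional to $e^{y_t(\theta)}$. Hence
$$\log\tau_t=\log\sum_\theta e^{y_t(\theta)}-\max_\theta\big(y_t(\theta)-\log T_t(\theta)\big).$$
The maximum has expectation $\Phi_t$. Since $G_t$ is independent of $y_t$, Lemma B.1(ii) gives
$$\mathbb E\log\sum_\theta e^{y_t(\theta)}=\mathbb E\max_\theta\big(y_t(\theta)+G_t(\theta)\big)=\Phi_{t-1}.$$
Thus $\mathbb E\log\tau_t=\Phi_{t-1}-\Phi_t$. Summing proves (a), because $\Phi_0=\mathcal G(F)$ and $\Phi_M=-\min_f\sum_t\log T_t(f_t)$.

**Step 2: Lower bound.** Draw all runtimes independently from $\mathrm{Exp}(1)$. A leave-one-out schedule for instance $t$ is independent of $T_t$, so $\mathbb E\log\tau_t=-\gamma$ by Lemma B.1(i). Also,
$$\mathbb E\min_f\sum_t\log T_t(f_t)=-M\gamma-\mathcal G(F).$$
The average regret over these benchmarks is $\mathcal G(F)$, which proves (b).

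**Step 3: Size of the value.** We prove $\mathcal G(F)\ge\log|F|$ by the induction of Hazan and Jaakkola (2012). It is trivial for sequences of length zero. Let $F^\theta$ be the set of continuations of the sequences starting with $\theta$. Then
$$\mathcal G(F)\ge\mathbb E\max_{\theta:\,F^\theta\ne\emptyset}\big(G_1(\theta)+\mathcal G(F^\theta)\big)\ge\log\sum_\theta|F^\theta|=\log|F|.$$

For the upper bound, Step 1 gives $\mathcal G(F)=\mathbb E\log\sum_\theta e^{y_1(\theta)}$. For $0<\lambda<1$,
$$\Big(\sum_\theta e^{y_1(\theta)}\Big)^\lambda\le\sum_{f\in F}\exp\Big(\lambda\sum_{s=2}^MG_s(f_s)\Big).$$
The right side has mean $|F|e^{m\Lambda(\lambda)}$. Jensen's inequality and $\Lambda\ge0$ prove (c).

**Step 4: Fixed $m$.** The upper bound in (d) follows from (c) with $\lambda=1-1/\log n$.

For the lower bound, let $W=\min_\theta\prod_tE_t(\theta)$, so that $\mathcal G(F_0)=-\mathbb E\log W-M\gamma$. For $u\le1$, the set $\{z\in[0,1]^M:\prod_tz_t\le u\}$ has volume $u\sum_{i=0}^m(\log(1/u))^i/i!$. The joint exponential density is at least $e^{-M}$ there. Consequently, for some $c_m>0$,
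$$\mathbb P(W>u)\le\exp(-c_mu/u_0)\quad\text{for }u\le n^{-1/2},\qquad u_0=\frac1{n(\log n)^m}.$$
Now $\mathbb E\log(W/u_0)\le\int_{u_0}^\infty\mathbb P(W>u)\,du/u$. The range up to $n^{-1/2}$ contributes $O_m(1)$. The range $[n^{-1/2},1]$ contributes at most $e^{-c_m\sqrt n}\log n$. The rest contributes at most $\mathbb EW\le1$. This proves (d). ∎

## C Guarantees for Random Instances

This appendix proves Theorem 5.2.

### C.1 Upper Bound for Algorithm 1

Given the random index $t$, the test instance plays the role of $T_t$ in an i.i.d. benchmark. By Theorem 5.1(a),
$$\mathbb E\log\tau=\frac1M\Big(\mathcal G(F_0)+\mathbb E\min_\theta\sum_t\log T_t(\theta)\Big)\le\frac{\mathcal G(F_0)}M+\min_\theta\mathbb E\log T(\theta).$$
Theorem 5.1(c) and Lemma B.2 give the stated bounds.

### C.2 Upper Bound for Algorithm 2

Hedging over levels is costly when the level of the reference configuration fluctuates. We show that, under independence, such fluctuations also improve the best of the $M$ weight vectors, and that this gain pays for the hedge.

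**Step 1: Feasibility.** We have
$$\sum_\ell q(\ell)\le2^{-b}\,\frac2{1-2^{-\varepsilon}}\le1.$$
The configurations of level $\ell$ have total weight at most $2^{-\ell}$, as one sees by applying the definition of level to the slowest of them. Hence every $p_t$ has mass at most $\sum_\ell q(\ell)\le1$. Since $|H_{j,\ell}|\le2^\ell$, the assigned shares also sum to at most one.

**Step 2: A pathwise constraint.** Fix $\theta$, and let $T_M$ be the test instance. For the analysis, define $p_M$ by one further update. For $0\le j<t\le M$, put
$$Y_{j,t}=(\ell-L)-\varepsilon|\ell-L|-b,\qquad\text{where }\ell=\operatorname{lev}(\theta;p_j,T_t).$$
These variables take finitely many values, since they depend only on finishing orders. The update rule gives
$$\sum_{t=1}^MY_{t-1,t}=\log_2p_M(\theta)\le0.\tag{1}$$

**Step 3: Fluctuations are bounded by the gain.** Let $Y=\min_{0\le j\le m}Y_{j,M}$ and $D=-\mathbb EY$. We claim that
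$$\mathbb E|Y|\le2M^2D.\tag{2}$$
Exchanging instances $t$ and $M$ shows that $(Y_{0,t},Y_{t-1,t})$ has the same law as $(Y_{0,M},Y_{t-1,M})$. Taking expectations in (1) therefore gives
$$\sum_{j=0}^m\mathbb E(Y_{j,M}-Y)\le MD.$$
Every summand is nonnegative. Thus $d=\mathbb E(Y_{0,M}-Y)$ satisfies $0\le d\le MD$.

Since $p_0$ is deterministic, the variables $U_t=Y_{0,t}$ are i.i.d. Their mean is $d-D\ge-D$. By (1),
$$\sum_{t=1}^MU_t\le\sum_{t=2}^M(Y_{0,t}-Y_{t-1,t})_+.$$
Each term on the right has mean at most $d$, by the equality in law and $Y_{t-1,M}\ge Y$. Applying Jensen's inequality conditionally on $U_M$ gives
$$md\ge\mathbb E\Big(\sum_tU_t\Big)_+\ge\mathbb E(U_M-mD)_+\ge\mathbb E(U_M)_+-mD.$$
As $Y\le U_M$, it follows that $\mathbb EY_+\le m(d+D)\le(M^2-1)D$. The identity $\mathbb E|Y|=2\mathbb EY_++D$ now proves (2).

**Step 4: Test time.** Condition on all instances. Choose $j$ attaining $Y$, and let $\ell=\operatorname{lev}(\theta;p_j,T_M)$. The set $A=\{\theta':T_M(\theta')\le T_M(\theta)\}$ has $p_j$-mass greater than $2^{-\ell-1}$. Thus $H_{j,\ell+i}$ misses $A$ with probability at most $\exp(-2^{i-1})$.

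Let $I$ be the least $i\ge0$ for which this group meets $A$. Its conditional mean is at most $\sum_{i\ge0}\exp(-2^{i-1})<1.2$. Some member of $A$ has share at least $2^{-\ell-I}q(\ell+I)/M$. With $z=\ell-L$, we obtain
$$\log_2\frac{\tau}{T_M(\theta)}\le L+\log_2M+b+z+\varepsilon|z|+(1+\varepsilon)I.$$
Since $z-\varepsilon|z|=Y+b$ and $\varepsilon\le1/3$, we have $|z|\le\frac32(|Y|+b)$. Hence
$$z+\varepsilon|z|\le Y+3\varepsilon|Y|+b+3\varepsilon b.$$
By (2) and $\varepsilon=1/(6M^2)$, the mean of $Y+3\varepsilon|Y|$ is at most zero. Also $2^b=24M^2$, $3\varepsilon b<2.3$ and $1.2(1+\varepsilon)\le1.6$. Therefore
$$\mathbb E\log_2\frac{\tau}{T_M(\theta)}\le L+\log_2(576M^5)+3.9\le\log_2\big(10^4M^5n^{1/M}\big).$$
This holds for every $\theta$, which proves the second upper bound in (a).

### C.3 Lower Bounds

**Lemma C.1.** *Let $Q$ have density $r$ with respect to $\mathrm{Exp}(1)$. Suppose that*
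$$\Delta=\mathbb E_Q[-\log T-\gamma],\qquad K=\mathbb E_Q\log r,\qquad v=\operatorname{Var}_Q(\log r)$$
*are finite. For every integer $N>m$ with $NK\le\log n$,*
$$\log S(n,m)\ge\Delta-\psi\Big(\frac{\log2+\sqrt{Nv}}{N-m}\Big).$$

*Proof.* Let $\mathcal P_\theta$ have independent coordinates, with law $Q$ at $\theta$ and $\mathrm{Exp}(1)$ elsewhere. Let $\mathbb P_1=\frac1n\sum_\theta\mathcal P_\theta^{\otimes N}$. Under $\mathbb P_0$, let all runtimes of the $N$ instances be independent $\mathrm{Exp}(1)$ variables.

The likelihood ratio is $\frac1n\sum_\theta\prod_tr(T_t(\theta))$. Condition on the planted $\theta$ and on $X=\sum_t\log r(T_t(\theta))$. The other products have mean one, so Jensen's inequality gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mathbb E\log(1+e^X/n)\le\log2+\mathbb E(X-NK)_+\le\log2+\sqrt{Nv}.$$

Train any configurator on the first $m$ instances, and use its schedule on the other $N-m$. Its independent randomness does not change the divergence. Put $Z=\sum_{t>m}(-\log\tau_t-\gamma)$. Under $\mathbb P_0$, Lemma B.1(i) shows that $Z$ is a sum of $N-m$ independent centered Gumbel variables. The Donsker–Varadhan inequality gives
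$$\lambda\,\mathbb E_1Z\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+(N-m)\Lambda(\lambda).$$
The logarithm of the slowdown on $\mathcal P_\theta$, averaged over $\theta$, is at least $\Delta-\mathbb E_1Z/(N-m)$. Optimizing over $\lambda$ finishes the proof. ∎

**Lower bound in (a).** Let $Q$ be $\mathrm{Exp}(1)$ conditioned on its lower tail of probability $p=e^{-x}$. Then $K=x$ and $v=0$. A draw from $Q$ is $-\log(1-pU)$ with $U$ uniform on $(0,1)$. By convexity this is at most $-p\log(1-U)$, so $\Delta\ge x$.

Lemma C.1 with $N=M$ gives $\log S(n,m)\ge x-\psi(\log2)$. Taking $\lambda=1/2$ shows that $\psi(\log2)\le\log(4\pi)-\gamma<2<\log8$. This completes (a).

**Lower bound in (b).** By passing to subsequences, it suffices to consider two cases as $n\to\infty$.

*Case 1: $M$ is bounded.* Then $x\to\infty$, and (a) gives $\log S(n,m)\ge x-2=(1-o(1))\psi(x)$.

*Case 2: $M\to\infty$.* Fix $\eta>0$ and put $N=M+\lceil\eta M\rceil$. Use the density $r(T)=T^{-\lambda}/\Gamma(1-\lambda)$, for which
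$$\Delta=\Lambda'(\lambda),\qquad K=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad v=\lambda^2\Lambda''(\lambda).$$
As $\lambda$ ranges over $(0,1)$, $K$ ranges over $(0,\infty)$. Choose $K=(\log n)/N$. By the definition and concavity of $\psi$,
$$\Delta=\frac{K+\Lambda(\lambda)}\lambda\ge\psi(K)\ge\frac MN\psi(x).$$
The series for $\Lambda$ gives $v/K\to2$ as $\lambda\to0$ and $v/K^2\to1$ as $\lambda\to1$. Hence $v\le c(K+K^2)$ for an absolute constant $c$. The argument of $\psi$ in Lemma C.1 is thus at most $\rho x$, where
$$\rho=\frac{\log2+\sqrt{c\big(\log n+(\log n)^2/M\big)}}{\eta\log n}\longrightarrow0.$$
Once $\rho\le1$, Lemma B.2 gives $\log S(n,m)\ge(M/N-2\sqrt\rho)\,\psi(x)$. The prefactor tends to $1/(1+\eta)$, and $\eta$ is arbitrary. This completes the proof of Theorem 5.2. ∎

## D Guarantees for the Extensions

### D.1 Proof of Theorem 5.3

**Part (a).** Let $h=n(M+1)\min_\theta T(\theta)$. Define $\tilde T(\theta)=T(\theta)$ if $T(\theta)\le\kappa$, and $\tilde T(\theta)=h$ otherwise. The transformed instances satisfy (A2), and the capped runs determine each of them up to scale. Thus $\tilde\tau=\min_\theta\tilde T(\theta)/w(\theta)$ satisfies
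$$\mathbb E\log\tilde\tau\le\log s+\mathbb E\log\tilde T(\theta)\quad\text{for every }\theta.$$
Every returned share is at least $1/(n(M+1))$, so $\tau\le h$.

Consider a configuration attaining $\tilde\tau$. If its runtime was replaced, then $\tau\le h\le\tilde\tau$. Otherwise $w'\ge Mw/(M+1)$ gives $\tau\le(1+1/M)\tilde\tau$. In both cases $\log\tau\le\log\tilde\tau+1/M$. Finally,
$$\log\tilde T(\theta)\le\log T(\theta)+\mathbf 1\{T(\theta)>\kappa\}\log\big(n(M+1)\big).$$
Combining these inequalities proves (a).

**Part (b).** Let a uniformly chosen $\theta^*$ take time $1$ on every instance, and let all other configurations take time $2n$. Fix the configurator's randomness, and consider its execution when no training run finishes. At most $\beta n$ configurations receive a full unit of work.

If $\theta^*$ is among the other $k\ge(1-\beta)n$ configurations, this is the actual execution, so the returned schedule is the same. The $i$th of these configurations to receive one unit of work under that schedule cannot do so before time $i$. No slow configuration finishes before time $2n$, and $\tau\ge1$ always. Averaging over $\theta^*$ gives
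$$\mathbb E\log\tau\ge\frac{\log k!}n\ge\frac kn\log\frac ke\ge(1-\beta)\log n-1.$$
Averaging over the configurator's randomness proves (b). ∎

### D.2 Proof of Theorem 5.4

Let $z_t=\int T_t^{-\lambda}\,d\mu_{t-1}\in(0,\infty)$. By the Poisson mapping theorem, the pairs $(\xi_jT_t(\theta_j)^\lambda,\theta_j)$ form a Poisson process with intensity
$$du\cdot T_t(\theta)^{-\lambda}\mu_{t-1}(d\theta)=z_t\,du\,\mu_t(d\theta).$$
Its smallest first coordinate $V$ is exponential with rate $z_t$. The corresponding configuration wins the race and has law $\mu_t$.

The normalizer $B=\sum_j\xi_j^{-1/\lambda}$ is almost surely finite, and $\tau_t=BV^{1/\lambda}$. To compute $\mathbb E\log B$, apply the same construction to runs with independent $\mathrm{Exp}(1)$ runtimes. The completion time is then $\mathrm{Exp}(1)$, as in Lemma B.1(i), and $V$ has rate $\Gamma(1-\lambda)$. Hence $\log B$ is integrable, with
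$$\mathbb E\log B=-\gamma+\frac{\gamma+\log\Gamma(1-\lambda)}\lambda.$$
For the actual instance, this gives $\mathbb E\log\tau_t=(\Lambda(\lambda)-\log z_t)/\lambda$. The normalizers telescope:
$$\prod_{t=1}^Mz_t=\int\prod_{t=1}^MT_t^{-\lambda}\,d\mu\ge\alpha g^{-\lambda M}.$$
Summing over $t$ proves the theorem. ∎
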